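\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Cf}{\mathcal{C}^{\mathrm{full}}}
\newcommand{\Cs}{\mathcal{C}^{\mathrm{sp}}}
\newcommand{\SOS}{\mathrm{SOS}}
\newcommand{\fall}[2]{#1^{\underline{#2}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\topc}{top}

\title{Exact LMI relaxations for non-decaying rays\\ of ReLU feedback systems}
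\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider feedback systems with $n$ states and $m$ rectified linear units (ReLUs), a Hurwitz state matrix and a feedthrough matrix of norm less than one. A non-decaying trajectory along a ray certifies that such a system is not asymptotically stable. Magron et al.\ searched for these rays with a sparse hierarchy of linear matrix inequalities (LMIs), and proved convergence at an unspecified order for generic data.
We give a hierarchy that needs no genericity. At an explicit order, its LMI is feasible if and only if a non-decaying ray exists, and a solution of any rank yields one. If there are finitely many such rays, it is exact for all objectives that are quadratic forms in the signals. For $m\ge4$, the least half-degree in the signals that guarantees this is $m-1$.
We also prove the rank-one conjecture of Magron et al.\ for the sparse hierarchy, assuming only that no nonnegative real eigenvalue is repeated among the linear pieces of the system. Under this assumption and for $m\ge7$, the least half-degree that guarantees exactness of the sparse hierarchy is $\lfloor m/2\rfloor+1$. Without it, the sparse hierarchy can be feasible at every order for a stable system.
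\end{abstract}

\section{Introduction}
\label{sec:intro}

A recurrent ReLU network without biases, or a linear plant under the control of such a network, can be written as a linear system in feedback with a repeated ReLU. The graph of the ReLU is cut out by linear inequalities and complementarity equations. This description leads to semidefinite relaxations \cite{RSL} and to quadratic constraints for stability analysis \cite{Noori}. The resulting LMIs give only sufficient conditions for stability. When they fail, a dual solution of rank one can prove instability \cite{Gyotoku,source}, but such a solution need not exist.

Magron, Ebihara, Nishinaka, Peaucelle, Saeki, Yuno and Tarbouriech \cite{source} write the search for a trajectory $e^{\lambda t}x$, with $\lambda\ge0$ and $x\ne0$, as a polynomial optimization problem. Their main result \cite[Theorem~18]{source} is a sum of squares (SOS) representation in which each squared polynomial is linear in the signals $(x,w)$, where $w$ is the output of the ReLUs. It gives finite convergence of a sparse hierarchy indexed by a half-degree $d$ in $(x,w)$ and a half-degree $N$ in $\lambda$. The data must be generic: in particular, the $n2^m$ eigenvalues of the $2^m$ linear pieces must be distinct. No bound on $d$ is given. Whether the optimal solutions eventually have rank one, when the minimizer is unique up to sign, is left as \cite[Conjecture~20]{source}.

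General results on the moment-SOS hierarchy \cite{Lasserre} do not settle these questions. Finite convergence holds when the equations have finitely many complex solutions \cite{Laurent} or finitely many real ones \cite{Nie}. For a finite feasible set, it holds once all products of the inequalities are added \cite{Nie}; see \cite{BM} for the representation of the moment solutions. The explicit order of Hua and Qu \cite{HQ} concerns square systems without solutions at infinity, whose complex variety is finite. For eigenvalue complementarity problems, finite convergence is known for generic data \cite{FNZ}. In our setting the real variety can have positive dimension, even when the feasible set is finite or empty. A recent low-order tightness result for ReLU networks \cite{AKY} treats a different problem, the static verification of one layer with a special sparsity pattern.

\paragraph{Outline and novelty with respect to \cite{source}}
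Section~\ref{sec:prelim} states the standing assumptions, which are those of \cite{source}. It defines the sparse hierarchy and a \emph{full} hierarchy, which has the same constraints and allows squares of higher degree in $(x,w)$. Section~\ref{sec:algebra} gives the algebraic tools. The contributions are as follows.
\begin{itemize}
\item Section~\ref{sec:full} removes genericity (Theorem~\ref{th:main}). The full hierarchy decides the existence of a non-decaying ray at $(d,N)=(m+1,1)$, and also at $(\max\{2,m-1\},n2^m)$. At these orders it computes the least and the greatest rate $\lambda$ of such a ray. If the rays are finite in number, every feasible solution is a convex combination of evaluations at them.
\item Section~\ref{sec:sparse} proves the representation of \cite[Theorem~18]{source} with $d=\max\{2,\lfloor m/2\rfloor+1\}$, and proves \cite[Conjecture~20]{source} with the same $d$ (Theorem~\ref{th:sparse}). Only the nonnegative real eigenvalues are required not to repeat.
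\item Section~\ref{sec:lower} shows that, for exact optimization, the values $m-1$ and $\lfloor m/2\rfloor+1$ cannot be lowered when $m\ge4$ and $m\ge7$, respectively. It shows that the sparse representation fails for some nongeneric systems. It also gives an open set of systems with a growing ray on which trace minimization over the block-Hankel relaxation of \cite{source} has no rank-one optimum at any order $N\ge2$.
\end{itemize}

Several ideas come from earlier work. Isolating a pattern by a product of constraints goes back to Sherali and Adams \cite{SA}, and was applied to complementarity problems in \cite{SKA}. Regular sequences are used to bound the degrees of ideal multipliers in \cite{HQ}. Our lower bounds adapt the knapsack functional of Grigoriev \cite{Grigoriev} and the vertex-cutting constraints of Cheung \cite{Cheung} and of Kurpisz, Lepp\"anen and Mastrolilli \cite{KLM}.

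As in \cite{source}, exactness refers to the ray problem. A system can be unstable through oscillation without having a non-decaying ray, and these hierarchies do not detect that case.

\paragraph{Notation}
We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Let $v=(x,w)$ and $P=\R[v,\lambda]$. The space $P_k$ consists of the polynomials that are homogeneous of degree $k$ in $v$, and $P_{k,N}\subset P_k$ of those with degree at most $N$ in $\lambda$. The cone of sums of squares of elements of $P_{k,N}$ is $\SOS_{k,N}$. The index $N=\infty$ means that the degree in $\lambda$ is unrestricted. Angle brackets denote generated ideals, and $\R[W]_k$ is the space of forms of degree $k$ on a real vector space $W$.

\section{Problem setting and preliminary results}
\label{sec:prelim}

\subsection{Problem statement}

Consider the system
\begin{equation}
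\label{eq:system}
\Sigma:\quad \dot x=Ax+Bw,\qquad w=\Phi(Cx+Dw),
\end{equation}
where $x\in\R^n$, $w\in\R^m$, and $\Phi$ applies $\phi(\eta)=\max\{\eta,0\}$ to each entry. \emph{Throughout the paper, $A$ is Hurwitz and $\|D\|<1$.} ``Stable'' means globally asymptotically stable. Set
\[
s=w-Cx-Dw,\qquad u=(w,s),\qquad e=Ax+Bw-\lambda x,\qquad c_j=w_js_j\quad(j\in[m]).
\]
The entries $u_1,\dots,u_{2m}$ are linear forms in $v$. We call $w_j$ and $s_j$ \emph{partners}, and write $i^*$ for the index of the partner of $u_i$.

The relation $w=\Phi(Cx+Dw)$ is equivalent to $u\ge0$ and $c=0$. A \emph{non-decaying ray} of rate $\lambda\ge0$ is given by a vector $v\ne0$ with $e=0$, $c=0$ and $u\ge0$. Then $x\neq0$ and $e^{\lambda t}x$ is a trajectory, so $\Sigma$ is not stable \cite{source}. Following \cite{source}, we put $G=\{u_iu_j: i,j\in[2m]\}$ and
\[
S=\{(v,\lambda): e=0,\ c=0,\ \|v\|=1,\ \lambda\ge0,\ g(v)\ge0\ \ \forall g\in G\}.
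\]
The points of $S$ come in pairs $(\pm v,\lambda)$, one pair for each non-decaying ray. We write $S_a=\{v:(v,a)\in S\}$.

An \emph{activation pattern} $J\subseteq[m]$ imposes $s_j=0$ for $j\in J$ and $w_j=0$ for $j\notin J$. These equations are equivalent to $w=F_JCx$, where $F_J$ is $(I-D_{J\times J})^{-1}$ padded with zeros. Define
\[
A_J=A+BF_JC,\qquad \chi(\lambda)=\prod_{J\subseteq[m]}\det(\lambda I-A_J),\qquad Z=\{a\ge0:\chi(a)=0\}.
\]
The degree of $\chi$ is $n2^m$. Since $S_a=\emptyset$ for $a\notin Z$, the set $S$ is compact. For $f\in P_2$, let $f^{\min}$ be its minimum on $S$, with $\min\emptyset=+\infty$.

\subsection{Two moment-SOS hierarchies}

Let $\cI=\langle e,c\rangle\subset P$. This ideal does not include the sphere equation, so it is homogeneous in $v$. Its truncations are
\[
\cI_{k,N}=\sum_{i=1}^n e_iP_{k-1,N-1}+\sum_{j=1}^m c_jP_{k-2,N}.
\]
For $d\ge2$ and $N\ge1$, define two convex cones $\Cs_{d,N}\subseteq\Cf_{d,N}\subseteq P_{2d,2N}$ by
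\begin{align*}
\Cs_{d,N}&=\|v\|^{2d-2}\bigl(\SOS_{1,N}+\lambda\,\SOS_{1,N-1}\bigr)+\|v\|^{2d-4}\sum_{g\in G}g\,\SOS_{1,N}+\cI_{2d,2N},\\
\Cf_{d,N}&=\SOS_{d,N}+\lambda\,\SOS_{d,N-1}+\sum_{g\in G}g\,\SOS_{d-1,N}+\cI_{2d,2N}.
\end{align*}
Let $\cC$ stand for either cone. For $f\in P_{2,2N}$, set $\Delta_\rho=\|v\|^{2d-2}(f-\rho\|v\|^2)$ and consider the semidefinite programs
\begin{align}
f^{\mathrm{sos}}_{d,N}&=\sup\{\rho\in\R:\ \Delta_\rho\in\cC_{d,N}\},\label{eq:sos}\\
f^{\mathrm{mom}}_{d,N}&=\inf\{L(\|v\|^{2d-2}f):\ L\ge0\text{ on }\cC_{d,N},\ L(\|v\|^{2d})=1\},\label{eq:mom}
\end{align}
where $L$ ranges over the linear functionals on $P_{2d,2N}$. Evaluation at a point of $S$ is feasible, so $f^{\mathrm{sos}}_{d,N}\le f^{\mathrm{mom}}_{d,N}\le f^{\min}$. With $L$ we associate the block-Hankel matrix
\[
H(L)=\bigl[L(\|v\|^{2d-2}\lambda^{i+j}vv^T)\bigr]_{0\le i,j\le N}.
\]

The choice $\cC=\Cs$ gives the sparse hierarchy of \cite[Section~5.3]{source}. We take its moment program to be the dual of its SOS program, as stated there; this fixes the powers of $\|v\|$ in the moment matrices. In \cite{source} the multipliers of $e$ may have one more degree in $\lambda$. By Lemma~\ref{le:degree}(iii) below, this changes neither the certificates nor the feasible functionals on $P_{2d,2N}$.

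In this notation, \cite[Theorem~18]{source} states that $\Delta_{f^{\min}}\in\Cs_{d,N}$ for some $d,N$ if the data are generic. Conjecture~20 of that paper adds the assumption that $f$ has exactly two minimizers $(\pm\xi,a)$. It asserts that, for some $d,N$, every optimal $L$ satisfies $\rank H(L)=1$.

\section{Algebraic structure of the equality constraints}
\label{sec:algebra}

\subsection{Degree bounds}

The following filtration replaces the Gr\"obner basis used in \cite{source}. It is available for all data.

\begin{lemma}
\label{le:filtration}
Let $\mathfrak a\subseteq P$ be an ideal that is homogeneous in $v$, and let $K\subseteq[m]$. The $\R[\lambda]$-module $\bigl(P/(\mathfrak a+\langle c_j:j\in K\rangle)\bigr)_k$ has a filtration with one factor for each $J\subseteq K$. The factor indexed by $J$ is a quotient of
\[
\bigl(P/(\mathfrak a+\langle s_j:j\in J\rangle+\langle w_j:j\in K\setminus J\rangle)\bigr)_{k-|J|}.
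\]
\end{lemma}

\begin{proofof}{Lemma~\ref{le:filtration}}
For every ideal $\mathfrak b$ that is homogeneous in $v$, the sequence
\[
\bigl(P/(\mathfrak b+\langle s_j\rangle)\bigr)_{k-1}\xrightarrow{\ \cdot w_j\ }\bigl(P/(\mathfrak b+\langle w_js_j\rangle)\bigr)_k\longrightarrow\bigl(P/(\mathfrak b+\langle w_j\rangle)\bigr)_k\longrightarrow0
\]
is exact. The claim follows by induction on $|K|$.
\end{proofof}

\begin{lemma}
\label{le:degree}
The following assertions hold.
\begin{itemize}
\item[(i)] If $k\ge m+1$, then $\chi P_k\subseteq\cI$.
\item[(ii)] If $k\ge m+1$, then $P_k\subseteq P_{k,0}+\cI$. If $k\ge m$, then $P_k\subseteq P_{k,0}+\cI+\langle u_i\rangle$ for every $i$.
\item[(iii)] If $k\ge2$ and $N\ge1$, then $\cI\cap P_{k,N}=\cI_{k,N}$.
\item[(iv)] Let $a$ be a simple real root of $\chi$. There is a real zero $(\xi_a,a)$ of $\cI$ with $\|\xi_a\|=1$. If $k\ge m+1$ and $h\in P_k$ vanishes at $(\xi_a,a)$, then $h\in\cI+(\lambda-a)P_k$.
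\end{itemize}
\end{lemma}

\begin{proofof}{Lemma~\ref{le:degree}}
(i) Apply Lemma~\ref{le:filtration} with $\mathfrak a=\langle e\rangle$ and $K=[m]$. The factor indexed by $J$ is a quotient of
\begin{equation}
\label{eq:factor}
\bigl(\R[x,\lambda]/\langle(\lambda I-A_J)x\rangle\bigr)_{k-|J|},\qquad k-|J|\ge1.
\end{equation}
Multiplying $(\lambda I-A_J)x$ by the adjugate matrix shows that $\det(\lambda I-A_J)$ annihilates \eqref{eq:factor}. Hence the product $\chi$ annihilates $(P/\cI)_k$.

(ii) Take $\mathfrak a=\langle x\rangle$ and $K=[m]$. The entries of $x$ and the equations of any pattern together generate $\langle v\rangle$, so all factors vanish when $k\ge m+1$. Thus each $h\in P_{k,0}$ equals $p^Tx$ modulo $\langle c\rangle$, and setting $\lambda=0$ shows that we may take $p\in P_{k-1,0}^n$. Then $\lambda h\equiv p^T(Ax+Bw)\in P_{k,0}$ modulo $\cI$. Induction on the degree in $\lambda$ gives the first claim. For the second, repeat the argument with $\mathfrak a=\langle x,u_i\rangle$, where $K$ omits the index $j$ for which $u_i\in\{w_j,s_j\}$.

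(iii) The $n+m$ forms $c_1,\dots,c_m,x_1,\dots,x_n$ have no common complex zero other than $v=0$. They therefore form a regular sequence in $\R[v]$. Over $R=\R[v]/\langle c\rangle$, exactness of the Koszul complex then shows that every solution of $p^Tx=0$ is $p=\Theta x$ with $\Theta$ skew-symmetric \cite[Chapters~17--18]{Eisenbud}.

Let $h\in\cI\cap P_{k,N}$. Write $h=p^Te$ in $R[\lambda]$, where $p$ is homogeneous of degree $k-1$ in $v$ and has the least possible degree $t$ in $\lambda$. Suppose $t\ge N$, and let $p_t$ be the leading coefficient of $p$. The coefficient of $\lambda^{t+1}$ gives $p_t^Tx=0$. Hence $p_t=\Theta x$, with $\Theta$ skew-symmetric and homogeneous of degree $k-2$. Since $e^T\Theta e=0$, we can replace $p$ by $p+\lambda^{t-1}\Theta e$, which has smaller degree. This contradiction shows that $t\le N-1$. After lifting $p$ to $P_{k-1,N-1}^n$, every coefficient in $\lambda$ of $h-p^Te$ lies in $\langle c\rangle$. Thus $h\in\cI_{k,N}$.

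(iv) Exactly one $A_J$ has the eigenvalue $a$, and its eigenspace is a line $\R x$. Let $\xi_a$ be the normalization of $(x,F_JCx)$. Apply Lemma~\ref{le:filtration} with $\mathfrak a=\langle e,\lambda-a\rangle$ and $K=[m]$. The factors are quotients of the spaces $\R[\ker(aI-A_{J'})]_{k-|J'|}$, $J'\subseteq[m]$, whose dimensions sum to one. So $(P/(\cI+\langle\lambda-a\rangle))_k$ has dimension at most one. Evaluation at $(\xi_a,a)$ is a nonzero functional on it, and is therefore injective.
\end{proofof}

We shall use three ranges of orders:
\begin{align}
&d\ge m+1,&&N\ge1;\tag{O1}\label{O1}\\
&d\ge\max\{2,m-1\},&&N\ge n2^m;\tag{O2}\label{O2}\\
&d\ge\max\{2,\lfloor m/2\rfloor+1\},&&N\ge n2^m.\tag{O3}\label{O3}
\end{align}
Each implies $2d\ge m+1$. By Lemma~\ref{le:degree}(ii), the space $\cM=(P/\cI)_{2d}$ is then finite-dimensional. In these ranges the bound on the degree in $\lambda$ has no effect.

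\begin{proposition}
\label{pr:saturation}
Let $\cC=\Cf$ with \eqref{O1} or \eqref{O2}, or let $\cC=\Cs$ with \eqref{O3}. Then $\cC_{d,\infty}\cap P_{2d,2N}=\cC_{d,N}$. Moreover, every functional on $P_{2d,2N}$ that is nonnegative on $\cC_{d,N}$ has a unique extension to $P_{2d}$ that is nonnegative on $\cC_{d,\infty}$.
\end{proposition}

\begin{proofof}{Proposition~\ref{pr:saturation}}
By Lemma~\ref{le:degree}(ii) and (iii), the natural map $P_{2d,2N}/\cI_{2d,2N}\to\cM$ is an isomorphism. It thus suffices to show that $\cC_{d,N}$ and $\cC_{d,\infty}$ have the same image in $\cM$.

Under \eqref{O2} or \eqref{O3}, replace each squared polynomial by its remainder modulo $\chi$, whose degree in $\lambda$ is at most $N-1$. The total change lies in $\chi P_{2d}\subseteq\cI$.

Under \eqref{O1}, use Lemma~\ref{le:degree}(ii). Each $p\in P_d$ is congruent modulo $\cI$ to an element of $P_{d,0}$. In a term $u_iu_jq^2$, the polynomial $q\in P_{d-1}$ is congruent modulo $\cI+\langle u_{i^*}\rangle$ to some $q_0\in P_{d-1,0}$. As $u_iu_{i^*}\in\cI$, we get $u_iu_jq^2\equiv u_iu_jq_0^2$ modulo $\cI$.
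\end{proofof}

\subsection{Separation of the rates}

Write $\chi=\chi_\circ\prod_{a\in Z}(\lambda-a)^{k_a}$, where $\chi_\circ$ is monic and has no root in $[0,\infty)$. The Chinese remainder theorem gives $\pi_\circ,\pi_a\in\R[\lambda]$ that are idempotent modulo $\chi$ and satisfy
\begin{equation}
\label{eq:idem}
\pi_\circ^2+\sum_{a\in Z}\pi_a^2\equiv1,\qquad \chi_\circ\pi_\circ\equiv0,\qquad(\lambda-a)^{k_a}\pi_a\equiv0\pmod\chi.
\end{equation}
The next lemma deals with negative and nonreal roots of any multiplicity, and with simple roots.

\begin{lemma}
\label{le:split}
\begin{itemize}
\item[(i)] For $k\ge1$ and $h\in P_{2k}$, we have $\pi_\circ^2h\in\SOS_{k,\infty}+\lambda\,\SOS_{k,\infty}+\chi P_{2k}$.
\item[(ii)] Let $d\ge2$ and $2d\ge m+1$, and let $a\in Z$ be a simple root of $\chi$. For every $h\in P_{2d}$,
\begin{equation}
\label{eq:simple}
\pi_a^2h\equiv h(\xi_a,a)\,\pi_a^2\|v\|^{2d}\pmod\cI.
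\end{equation}
If $\xi_a\notin S_a$ or $h(\xi_a,a)\ge0$, then $\pi_a^2h\in\Cs_{d,\infty}$.
\end{itemize}
\end{lemma}

\begin{proofof}{Lemma~\ref{le:split}}
(i) There is $\delta>0$ with $\chi_\circ\ge\delta$ on $[0,\infty)$. A polynomial that is nonnegative on this half-line has the form $\sigma_0+\lambda\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares in $\R[\lambda]$ (P\'olya--Szeg\H{o}; see \cite[Section~3]{Laurent}). Applying this to $\chi_\circ/\delta-1$ gives $-1\equiv\sigma_0+\lambda\sigma_1$ modulo $\chi_\circ$. Write $h=h_+-h_-$ with $h_\pm\in\SOS_{k,\infty}$. Then $\pi_\circ^2h\equiv\pi_\circ^2(h_++\sigma_0h_-+\lambda\sigma_1h_-)$ modulo $\chi P_{2k}$.

(ii) By Lemma~\ref{le:degree}(iv), $h-h(\xi_a,a)\|v\|^{2d}\in\cI+(\lambda-a)P_{2d}$. Since $\chi$ divides $(\lambda-a)\pi_a$, Lemma~\ref{le:degree}(i) gives \eqref{eq:simple}. The polynomial $\pi_a^2\|v\|^{2d}$ belongs to $\Cs_{d,\infty}$. If $\xi_a\notin S_a$, then $g(\xi_a)<0$ for some $g\in G$. In that case \eqref{eq:simple}, applied to $g\|v\|^{2d-2}$, shows that $-\pi_a^2\|v\|^{2d}$ belongs to $\Cs_{d,\infty}$ as well. The last claim follows.
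\end{proofof}

\section{Exact LMIs without genericity}
\label{sec:full}

\subsection{Functionals at a fixed rate}

For $a\ge0$, let $W_a=\{v:Ax+Bw=ax\}$. Since $A$ is Hurwitz, this space has dimension $m$, and $w_1,\dots,w_m$ are coordinates on it. We call a linear functional $\ell$ on $\R[W_a]_{2d}$ \emph{admissible} if
\[
\ell(c_jh)=0,\qquad\ell(p^2)\ge0,\qquad\ell(gq^2)\ge0
\]
for all $j\in[m]$, all $g\in G$, and all forms $h,p,q$ of degrees $2d-2$, $d$, $d-1$. By the Cauchy--Schwarz inequality, $\ell(p^2)=0$ implies $\ell(pp')=0$ for all $p'$ of degree $d$. In particular, $\ell(\|v\|^{2d})>0$ unless $\ell=0$.

The next lemma is the key step. It allows any degeneracy of the equations $c=0$ on $W_a$.

\begin{lemma}
\label{le:atoms}
Let $a\ge0$ and $d\ge\max\{2,m-1\}$, and let $\ell\ne0$ be admissible.
\begin{itemize}
\item[(i)] There are an index $i$ and a monomial $Y$ of degree $d-1$ in $u$ such that the vector $\ell(u_iY^2v)$ gives a non-decaying ray of rate $a$.
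\item[(ii)] If $S_a$ is finite, then $\ell$ is a nonnegative combination of evaluations at points of $S_a$.
\end{itemize}
\end{lemma}

\begin{proofof}{Lemma~\ref{le:atoms}}
We view a monomial $U$ in $u_1,\dots,u_{2m}$ as a formal product, and write $\supp U$ for the set of indices occurring in it. Call a monomial $U$ of degree $d$ \emph{positive} if $\ell(U^2)>0$. Positive monomials exist, because the monomials span $\R[W_a]_d$. The support of a positive monomial contains no two partners.

For a positive $U$, define the nonzero subspace
\[
V(U)=\{\ell(Uqv):q\in\R[W_a]_{d-1}\}\subseteq W_a.
\]
A linear form $b$ vanishes on $V(U)$ if and only if $\ell(Uqb)=0$ for all $q$. Such forms generate the vanishing ideal of $V(U)$, so
\begin{equation}
\label{eq:restrict}
\ell(Up)=0\quad\text{for every $p\in\R[W_a]_d$ that vanishes on $V(U)$.}
\end{equation}
For $i\in\supp U$, the form $u_{i^*}$ vanishes on $V(U)$. Also, since $Uqu_j=(u_jU/u_i)(u_iq)$,
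\begin{equation}
\label{eq:exchange}
\text{if $i\in\supp U$ and $u_jU/u_i$ is not positive, then $u_j$ vanishes on $V(U)$.}
\end{equation}
Let $X(U)$ be the set of indices $j$ such that $u_j$ does not vanish identically on $V(U)$.

\smallskip
\emph{Step 1: there is a positive $U$ such that}
\begin{equation}
\label{eq:good}
X(U)\text{ contains no two partners, and }|X(U)\setminus\supp U|\le1.
\end{equation}
Start from a positive $U$ whose support $T$ has the largest possible size. Property \eqref{eq:good} certainly holds if $X(U)\subseteq T$. This inclusion holds if $|T|=m$, since every index outside $T$ is then the partner of an index in $T$. It also holds if some factor $u_i$ is repeated in $U$. Indeed, for $j\notin T$ the monomial $u_jU/u_i$ then has a larger support, so \eqref{eq:exchange} applies.

In the remaining case, $U$ is squarefree and $d=|T|=m-1$. Exactly one pair $\{j,j^*\}$ is disjoint from $T$, and $X(U)\subseteq T\cup\{j,j^*\}$.

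Suppose first that the $m-1$ forms $u_{i^*}$, $i\in T$, are linearly independent on $W_a$. Then $V(U)$ is a line $\R\xi$. By \eqref{eq:restrict}, $p\mapsto\ell(Up)$ is a nonzero multiple of evaluation at $\xi$. Take $p=u_ju_{j^*}b^{d-2}$, with $b$ linear and $b(\xi)\ne0$. This gives $u_j(\xi)u_{j^*}(\xi)=0$, which proves \eqref{eq:good}.

Suppose next that, for some $i\in T$, the form $u_{i^*}$ is a linear combination on $W_a$ of the forms $u_{k^*}$, $k\in T\setminus\{i\}$. If neither $u_jU/u_i$ nor $u_{j^*}U/u_i$ is positive, then $X(U)\subseteq T$ by \eqref{eq:exchange}. Otherwise, we may assume that $U'=u_jU/u_i$ is positive. The form $u_{j^*}$ and the forms $u_{k^*}$, $k\in T\setminus\{i\}$, vanish on $V(U')$, and hence so does $u_{i^*}$. Therefore $X(U')\subseteq T\cup\{j\}=\supp U'\cup\{i\}$, and $U'$ satisfies \eqref{eq:good}.

\smallskip
\emph{Step 2: proof of (i).}
Fix a positive $U$ satisfying \eqref{eq:good}, and let $T=\supp U$. For $i\in T$, put $\eta_i=\ell(u_i(U/u_i)^2v)\in V(U)$. Then
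\[
u_j(\eta_i)=\ell\bigl(u_iu_j(U/u_i)^2\bigr)\ge0\quad\text{for all }j,\qquad u_i(\eta_i)=\ell(U^2)>0.
\]
By \eqref{eq:good}, $c$ vanishes on $V(U)$. So each $\eta_i$ gives a non-decaying ray of rate $a$.

\smallskip
\emph{Step 3: if $S_a$ is finite, then $V(U)$ is a line.}
The vector $\xi=\sum_{i\in T}\eta_i$ satisfies $u(\xi)\ge0$, and $u_i(\xi)>0$ for all $i\in T$. Suppose that $\zeta\in V(U)\setminus\R\xi$. At most one index of $X(U)$ lies outside $T$. After changing the sign of $\zeta$ if necessary, we thus have $u_j(\zeta)\ge0$ for all $j\notin T$. For small $\varepsilon>0$, the vectors $\xi+\varepsilon\zeta$ then give infinitely many distinct rays of rate $a$. This is a contradiction, so $V(U)=\R\xi$.

\smallskip
\emph{Step 4: proof of (ii).}
Define
\[
\ell'(h)=\ell(h)-\frac{\ell(U^2)}{U(\xi)^2}\,h(\xi).
\]
By \eqref{eq:restrict} and Step~3, $\ell'(Up)=0$ for all $p$ of degree $d$. We check that $\ell'$ is admissible. It vanishes on the multiples of each $c_j$, as $c(\xi)=0$. For $p$ of degree $d$, the form $\tilde p=p-p(\xi)U/U(\xi)$ vanishes at $\xi$, so
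\[
\ell'(p^2)=\ell'(\tilde p^2)=\ell(\tilde p^2)\ge0.
\]
Now let $g=u_iu_j$, and let $q$ have degree $d-1$. If $g(\xi)=0$, then $\ell'(gq^2)=\ell(gq^2)\ge0$. If $i=j$, then $gq^2$ is a square. In all other cases, \eqref{eq:good} shows that one of the two indices, say $i$, lies in $T$. Put $Y=U/u_i$ and $\tilde q=q-q(\xi)Y/Y(\xi)$. Since $gY=Uu_j$ and $\tilde q(\xi)=0$, we obtain
\[
\ell'(gq^2)=\ell'(g\tilde q^2)=\ell(g\tilde q^2)\ge0.
\]
Finally, $0\le\ell'(p^2)\le\ell(p^2)$ for all $p$, and $\ell'(U^2)=0<\ell(U^2)$. So the quadratic form $p\mapsto\ell'(p^2)$ has smaller rank than $p\mapsto\ell(p^2)$. Since $\xi/\|\xi\|\in S_a$, induction on this rank proves (ii).
\end{proofof}

\subsection{Exactness of the full hierarchy}

We can now state the main theorem. A feasible functional is identified with its extension from Proposition~\ref{pr:saturation}.

\begin{theorem}
\label{th:main}
Let $A$ be Hurwitz and $\|D\|<1$. Consider \eqref{eq:sos}--\eqref{eq:mom} with $\cC=\Cf$, where either $d\ge m+1$ and $N\ge1$, or $d\ge\max\{2,m-1\}$ and $N\ge n2^m$.
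\begin{itemize}
\item[(i)] The LMI in \eqref{eq:mom} is feasible if and only if $\Sigma$ has a non-decaying ray. For every feasible $L$, such a ray is given by one of the finitely many vectors $L(\pi_a^2u_iY^2v)$, where $a\in Z$, $i\in[2m]$, and $Y$ is a monomial of degree $d-1$ in $u$. If there is no such ray, then $-\|v\|^{2d}\in\Cf_{d,N}$.
\item[(ii)] If $S$ is finite, the feasible functionals are exactly the convex combinations of evaluations at points of $S$.
\end{itemize}
Suppose further that $S\ne\emptyset$, that $f\in P_{2,2N}$, and that either $S$ is finite or $f=\psi(\lambda)\|v\|^2$ for a polynomial $\psi$.
\begin{itemize}
\item[(iii)] We have $f^{\mathrm{sos}}_{d,N}=f^{\mathrm{mom}}_{d,N}=f^{\min}$. The supremum in \eqref{eq:sos} is attained if the rate of every minimizer of $f$ is a simple root of $\chi$.
\item[(iv)] If $f$ has exactly two minimizers $(\pm\xi,a)$, then evaluation at $(\xi,a)$ is the only optimal solution $L$ of \eqref{eq:mom}. In particular, $\rank H(L)=1$.
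\end{itemize}
\end{theorem}

\begin{proofof}{Theorem~\ref{th:main}}
By Proposition~\ref{pr:saturation}, we may work with $\Cf_{d,\infty}$. Let $L$ be any functional on $P_{2d}$ that is nonnegative on this cone. It vanishes on $\cI\cap P_{2d}$, and hence on $\chi P_{2d}$. Lemma~\ref{le:split}(i), applied to $\pm h$, gives $L(\pi_\circ^2h)=0$ for all $h\in P_{2d}$. By \eqref{eq:idem},
\[
L=\sum_{a\in Z}L_a,\qquad L_a(h):=L(\pi_a^2h).
\]
Each $L_a$ is nonnegative on $\Cf_{d,\infty}$ and vanishes on $(\lambda-a)^{k_a}P_{2d}$.

Suppose that $L_a$ vanishes on $(\lambda-a)^kP_{2d}$ for some $k\ge2$. As $2k-2\ge k$, it vanishes at the square of $(\lambda-a)^{k-1}p$ for each $p\in P_d$. By the Cauchy--Schwarz inequality, it vanishes on $(\lambda-a)^{k-1}P_{2d}$. By descent, $L_a$ vanishes on $(\lambda-a)P_{2d}$. It also vanishes on the multiples of the entries of $e$. Therefore
\[
L_a(h)=\ell_a\bigl(h(\cdot,a)|_{W_a}\bigr)
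\]
for an admissible functional $\ell_a$. Put $\mu_a=\ell_a(\|v\|^{2d})$, which is positive whenever $\ell_a\ne0$.

If $L$ is feasible, then $\sum_a\mu_a=1$. Lemma~\ref{le:atoms} now gives the first two claims of (i), and also (ii).

Next let $f$ be as in the statement, and let $f_a^{\min}$ be the minimum of $f(\cdot,a)$ on $S_a$. If $\ell_a\ne0$, then $S_a\ne\emptyset$ and
\begin{equation}
\label{eq:fibre}
L_a(\Delta_\rho)\ge\mu_a(f_a^{\min}-\rho).
\end{equation}
For finite $S$, this follows from Lemma~\ref{le:atoms}(ii). For $f=\psi(\lambda)\|v\|^2$, it is an equality.

We claim that
\begin{equation}
\label{eq:local}
\rho<f_a^{\min}\quad\Longrightarrow\quad\pi_a^2\Delta_\rho\in\Cf_{d,\infty}.
\end{equation}
Suppose not. In the finite-dimensional space $\pi_a^2\cM$, the class of $\pi_a^2\Delta_\rho$ then lies outside the image of the convex cone $\pi_a^2\Cf_{d,\infty}$. By separation, there is a nonzero functional $\Lambda$ on this space that is nonnegative on that image and satisfies $\Lambda(\pi_a^2\Delta_\rho)\le0$. The functional $L(h)=\Lambda(\pi_a^2h)$ is nonzero and nonnegative on $\Cf_{d,\infty}$. It equals $L_a$, because $\pi_a$ is idempotent modulo $\chi$. So \eqref{eq:fibre} gives $L(\Delta_\rho)>0$, a contradiction.

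We also have $\pi_\circ^2\Delta_\rho\in\Cf_{d,\infty}$ for every $\rho$, by Lemma~\ref{le:split}(i). Summing with \eqref{eq:idem} and \eqref{eq:local}, we get $\Delta_\rho\in\Cf_{d,\infty}$ for all $\rho<f^{\min}$. This proves the equalities in (iii). When $S=\emptyset$, the same argument with $f=0$ and $\rho=1$ proves the last claim of (i). For $\rho=f^{\min}$, the only $a\in Z$ not covered by \eqref{eq:local} are the rates of minimizers. If these are simple roots, Lemma~\ref{le:split}(ii) covers them, and (iii) follows.

For (iv), let $L$ be optimal. By \eqref{eq:fibre} with $\rho=f^{\min}$, we have $L=L_a$, where $a$ is the rate of the minimizers. The set $S_a$ is finite in both cases, since for $f=\psi(\lambda)\|v\|^2$ all its points are minimizers. By Lemma~\ref{le:atoms}(ii), $L$ is a convex combination of evaluations at points of $S_a\times\{a\}$. Optimality forces these points to be $(\pm\xi,a)$, and the two evaluations agree on $P_{2d}$.
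\end{proofof}

With $f=\pm\lambda\|v\|^2$, the order $(m+1,1)$ thus gives the least and the greatest rate of a non-decaying ray whenever one exists, even if there are infinitely many.

\begin{remark}
Suppose that each $A_J$ has a cyclic vector, as it does for generic data. Then \eqref{eq:factor} is a symmetric power of the cyclic module $\R[\lambda]/\langle\det(\lambda I-A_J)\rangle$, and so has dimension $n$. By Lemma~\ref{le:filtration} and the proof of Proposition~\ref{pr:saturation}, at $d=m+1$ each sum of squares can be supported on at most $n2^m$ monomials, none of which involves $\lambda$. For comparison, $P_{1,N}$ has dimension $(n+m)(N+1)$, and $N$ is of order $n2^m$ in the proof given in \cite{source}.
\end{remark}

\begin{remark}
Some restriction on $f$ is needed when $S$ is infinite. For $\dot x=-x+\Phi(x)$ with $n=m=5$, the rays fill the nonnegative orthant. If \eqref{eq:sos} were exact at a fixed order for all quadratic forms $f(x)$, the cone of $5\times5$ copositive matrices would be the closure of a spectrahedral shadow, and hence a spectrahedral shadow. By \cite{BKT}, it is not one.
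\end{remark}

\section{The sparse hierarchy and the rank-one conjecture}
\label{sec:sparse}

When the nonnegative roots of $\chi$ are simple, the sparse certificates suffice, at about half the degree.

\begin{theorem}
\label{th:sparse}
Let $A$ be Hurwitz and $\|D\|<1$, and suppose that every nonnegative real root of $\chi$ is simple. Consider \eqref{eq:sos}--\eqref{eq:mom} with $\cC=\Cs$, $d\ge\max\{2,\lfloor m/2\rfloor+1\}$, $N\ge n2^m$ and $f\in P_{2,2N}$.
\begin{itemize}
\item[(i)] For every real $\rho\le f^{\min}$, we have $\|v\|^{2d-2}(f-\rho\|v\|^2)\in\Cs_{d,N}$. In particular, $f^{\mathrm{sos}}_{d,N}=f^{\mathrm{mom}}_{d,N}=f^{\min}$.
\item[(ii)] For every feasible $L$, the functional $h\mapsto L(\|v\|^{2d-2}h)$ on $P_{2,2N}$ is a convex combination of evaluations at points of $S$.
\item[(iii)] If $f$ has exactly two minimizers $(\pm\xi,a)$, then $\rank H(L)=1$ for every optimal $L$.
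\end{itemize}
\end{theorem}

\begin{proofof}{Theorem~\ref{th:sparse}}
By Proposition~\ref{pr:saturation}, we may work with $\Cs_{d,\infty}$. Lemma~\ref{le:split}(i) with $k=1$ and Lemma~\ref{le:degree}(i) give
\begin{equation}
\label{eq:rest}
\pi_\circ^2\|v\|^{2d-2}P_2\subseteq\Cs_{d,\infty}.
\end{equation}
If $\rho\le f^{\min}$, then $\pi_a^2\Delta_\rho\in\Cs_{d,\infty}$ for each $a\in Z$, by Lemma~\ref{le:split}(ii). Summing with \eqref{eq:idem} proves (i).

Let $L$ be feasible. It vanishes on the linear space on the left of \eqref{eq:rest}. By \eqref{eq:idem} and \eqref{eq:simple}, for all $h\in P_2$,
\[
L(\|v\|^{2d-2}h)=\sum_{a\in Z}\mu_a\,h(\xi_a,a),\qquad\mu_a:=L(\pi_a^2\|v\|^{2d})\ge0.
\]
If $\xi_a\notin S_a$, then $-\pi_a^2\|v\|^{2d}\in\Cs_{d,\infty}$ by Lemma~\ref{le:split}(ii), so $\mu_a=0$. Taking $h=\|v\|^2$ gives $\sum_a\mu_a=1$. This proves (ii).

If $L$ is optimal, all the weight is on minimizers. Under the hypothesis of (iii), we get $H(L)=bb^T$, where $b$ stacks the vectors $\xi,a\xi,\dots,a^N\xi$.
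\end{proofof}

\begin{remark}
Theorem~\ref{th:sparse} contains \cite[Theorem~18]{source} and proves \cite[Conjecture~20]{source}, because the genericity condition of that paper makes all $n2^m$ roots of $\chi$ distinct.

Our hypothesis also follows from the conclusion of \cite[Proposition~14]{source} alone. That conclusion says that $\cI+\langle\|v\|^2-1\rangle$ is zero-dimensional and radical, and it allows at most one pair $\pm v$ of zeros for each $\lambda$. The Jacobian of the $n+m+1$ equations is then nonsingular at every zero. Let $a$ be a real root of $\chi$. Every real eigenvector for $a$ of any $A_J$ produces the same pair of zeros. At these zeros no $j$ has $w_j=s_j=0$, since the gradient of $c_j$ would vanish. So $J$ is unique, and the eigenspace is a line. A Jordan chain $(A_J-aI)x'=x$ would put $(x',F_JCx',1)$, plus a suitable multiple of $(v,0)$, in the kernel of the Jacobian. Hence $a$ is simple.
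\end{remark}

\section{Examples and lower bounds}
\label{sec:lower}

The first two examples share a construction. Let $r=m-1$, take variables $(y,\tau)\in\R^r\times\R$, and write $\hat y=y_1+\dots+y_r$. Given $\alpha,\kappa>0$ and a linear form $s_m(y,\tau)$, set
\begin{equation}
\label{eq:cube}
w_i=y_i,\quad s_i=\tau-y_i\quad(i\in[r]),\qquad w_m=\hat y-\alpha\tau,\qquad x=(y,\kappa\tau).
\end{equation}
The map $(y,\tau)\mapsto w$ is invertible. So these forms satisfy $s=Mw$ and $x=Bw$ for square matrices $M$ and $B$, with $B$ invertible. We define a system with $n=m$ by this $B$ and
\[
A=-I,\qquad C=(I-M)B^{-1},\qquad D=0.
\]
Then $W_0$ is parametrized by $(y,\tau)$, and $x,w,s$ restrict to the prescribed forms on it. On $W_\lambda$, $\lambda\ge0$, we have
\begin{equation}
\label{eq:pareto}
(1+\lambda)s=(\lambda I+M)w.
\end{equation}
The matrix $A_J$ is similar to $-I+F_J(I-M)$, so $\chi$ does not depend on $\kappa$.

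\subsection{The order of the full hierarchy}

We cut off one vertex of the Boolean cube by a small amount, as in \cite{Cheung,KLM}.

\begin{proposition}
\label{pr:lowerfull}
For every $m\ge4$, there are a system with $n=m$ and an objective $f\in P_{2,0}$ such that $S$ is finite and nonempty, and $f^{\mathrm{mom}}_{d,N}<f^{\min}$ in both of the following cases:
\begin{itemize}
\item[(i)] $\cC=\Cf$, $2\le d\le m-2$ and $N\ge1$;
\item[(ii)] $\cC=\Cs$, $d\ge2$ and $N\ge1$.
\end{itemize}
\end{proposition}

\begin{proofof}{Proposition~\ref{pr:lowerfull}}
Put $d_0=m-2$ and $\omega=2^rm^{2d_0}$. In \eqref{eq:cube}, take $s_m=0$, $\kappa=1$, and $\alpha\in(0,1)$ with $2^r\omega\alpha\le1-\alpha$.

Suppose that a ray has rate $\lambda>0$, and define $(y,\tau)$ from its component $w\ge0$, which is nonzero. The last row of $M$ is zero, so \eqref{eq:pareto} and $c_m=0$ give $w_m=0$. Hence $y\ne0$, and $\tau=\hat y/\alpha>y_i$ for all $i$. By \eqref{eq:pareto}, $s_i>0$ for all $i\in[r]$. This forces $y=0$, a contradiction. So all rays have rate $0$.

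For $y\in\{0,1\}^r$, let $v_y\in W_0$ be the point with coordinates $(y,1)$. The rays are given exactly by the $v_y$ with $y\ne0$. Thus $S$ is finite, and the quadratic form $f=\tau(\hat y-\tau)$ in $x=(y,\tau)$ has $f^{\min}=0$.

On $P_{2d_0}$, define $L(h)=\omega h(v_0,0)+\sum_{y\ne0}h(v_y,0)$. Since $1\le\|v_y\|\le m$, we have
\[
L(\|v\|^{2d_0-2}f)\le-\omega+2^rm^{2d_0-1}<0.
\]
We show that $L\ge0$ on $\Cf_{d_0,\infty}$. All the points $(v_y,0)$ are zeros of $\cI$. The only elements of $G$ that take a negative value at one of them are $g=w_ms_i$, $i\in[r]$, and they do so only at $v_0$. Let $q\in P_{d_0-1}$ and $q_y=q(v_y,0)$. As a polynomial in $y$, this has degree at most $r-2$. Its alternating sum over the $(r-1)$-dimensional face $y_i=0$ is therefore zero. By the Cauchy--Schwarz inequality, $q_0^2\le2^r\sum_{y\ne0,\,y_i=0}q_y^2$. Hence
\[
L(gq^2)\ge-\alpha\omega q_0^2+(1-\alpha)\sum_{y\ne0,\ y_i=0}q_y^2\ge0.
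\]

By homogeneity, a positive multiple of $L$ is integration against a probability measure on the points $(v_y/\|v_y\|,0)$. The integral of $f$ is negative. As $\|v\|=1$ on the support, multiplying by an even power of $\|v\|$ shows that $gq^2$ has a nonnegative integral for all $q\in P_k$ with $k\le d_0-1$. This includes $k=1$. So the measure defines a feasible functional in both cases.
\end{proofof}

By (i), the bound $m-1$ in Theorem~\ref{th:main}(ii)--(iii) is optimal for $m\ge4$. By (ii), genericity in \cite[Theorem~18]{source} cannot be replaced by finiteness of $S$ unless the cone is enlarged.

\subsection{The order of the sparse hierarchy}

The next example also concerns the block-Hankel relaxation \cite[(26)]{source}, whose convergence was left open there. At order $N\ge2$, its unknown is a positive semidefinite matrix $[\mathcal H_{i+j}]_{0\le i,j<N}$, where $\mathcal H_k$ stands for $\lambda^kvv^T$. Its rank-one solutions are those given by non-decaying rays. To promote rank one, \cite{source} minimizes the trace, with the $x$-block of $\mathcal H_0$ normalized to have trace one.

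When $\mathcal H_k=0$ for all $k\ge1$, the constraints of that relaxation reduce to the following: $\mathcal H_0\succeq0$, $\mathcal H_0\ne0$, $[A\ B]\mathcal H_0=0$, and the functional on quadratic forms with moment matrix $\mathcal H_0$ is nonnegative on $G$ and zero on each $c_j$.

\begin{proposition}
\label{pr:lowersparse}
For every $n=m\ge7$, there is a nonempty open set of data $(A,B,C,D)$ on which $A$ is Hurwitz, $\|D\|<1$, all roots of $\chi$ are simple, $S\ne\emptyset$, and the following hold.
\begin{itemize}
\item[(i)] For $f=\lambda\|v\|^2$ and $\cC=\Cs$, we have $f^{\mathrm{mom}}_{d,N}=0<f^{\min}$ for all $2\le d\le\lfloor m/2\rfloor$ and $N\ge1$.
\item[(ii)] For all $N\ge2$, trace minimization over the block-Hankel relaxation has no optimal solution of rank one.
\end{itemize}
\end{proposition}

\begin{proofof}{Proposition~\ref{pr:lowersparse}}
In \eqref{eq:cube}, take $\alpha=5/2$ and $s_m=\beta\tau-\hat y$ with $\beta=7/2$. Let $d=\lfloor m/2\rfloor$. The forms $c_1,\dots,c_m$ have no nonzero common complex zero on $W_0$. Indeed, $\tau=0$ forces $y=0$, while $\tau=1$ forces $\hat y$ to be an integer, and then $c_m\ne0$. In particular, $\chi(0)\ne0$. Let $\lambda_0>0$ denote the least modulus of a root of $\chi$.

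\smallskip
\emph{Step 1: a functional that satisfies the equations.}
Write $\fall{\gamma}{k}=\gamma(\gamma-1)\cdots(\gamma-k+1)$. Grigoriev's functional \cite{Grigoriev} acts on polynomials in $y$, taken modulo the relations $y_i^2=y_i$, by
\[
E^r_\gamma\Bigl[\prod_{i\in J}y_i\Bigr]=\fall{\gamma}{|J|}\big/\fall{r}{|J|}\qquad(J\subseteq[r]).
\]
Let $\topc(p)$ be the coefficient of $y_1\cdots y_r$ in the multilinear reduction of $p$. Checking on multilinear monomials gives
\begin{gather}
E^r_\gamma[(\hat y-\gamma)p]=-\frac{\fall{\gamma}{r+1}}{r!}\topc(p),\label{eq:top}\\
E^r_\gamma[y_ip]=\frac\gamma rE^{r-1}_{\gamma-1}[p|_{y_i=1}],\qquad
E^r_\gamma[(1-y_i)p]=\frac{r-\gamma}rE^{r-1}_\gamma[p|_{y_i=0}].\label{eq:cond}
\end{gather}
Define
\[
E=\frac{E^r_\alpha}{|\fall{\alpha}{r+1}|}+\frac{E^r_\beta}{|\fall{\beta}{r+1}|},\qquad\ell(h)=E[h(y,1)]\quad(h\in\R[W_0]_{2d}).
\]
Clearly $\ell$ vanishes on the multiples of $c_1,\dots,c_r$. If $\deg p\le2d-2\le r-1$, then $\topc((\hat y-\alpha)p)=\topc((\hat y-\beta)p)$. The numbers $\fall{\alpha}{r+1}$ and $\fall{\beta}{r+1}$ have opposite signs. So \eqref{eq:top} gives $E[(\hat y-\alpha)(\hat y-\beta)p]=0$, and $\ell$ also vanishes on the multiples of $c_m$.

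\smallskip
\emph{Step 2: positivity.}
We identify linear forms $q$ in $(y,\tau)$ with affine functions of $y$ by setting $\tau=1$. We claim that $q\mapsto E[q^2]$ is positive definite. We also claim that, for $g=u_iu_j$ with $j\ne i^*$, the form $q\mapsto E[gq^2]$ is positive semidefinite, with kernel spanned by $u_{i^*}$ and $u_{j^*}$.

Let $k\ge2$, let $q=q_0+\sum_{i=1}^kq_iy_i$, and let $\bar q$ be the mean of $q_1,\dots,q_k$. Direct expansion gives
\[
E^k_\gamma[q^2]=(q_0+\gamma\bar q)^2+\frac{\gamma(k-\gamma)}{k(k-1)}\sum_{i=1}^k(q_i-\bar q)^2.
\]
For $0<\gamma<k$, this form is positive semidefinite, with kernel spanned by $y_1+\dots+y_k-\gamma$.

By \eqref{eq:cond}, the factors of $g$ of type $y_i$ or $1-y_i$ restrict $q$ to a face of codimension at most two, and multiply the value by a positive constant. The new parameters satisfy $1/2\le\gamma\le7/2<4\le k$, because $r\ge6$. If $g$ has no other factor, or if $g=1$, then $q$ is in the kernel exactly when its restriction to the face is a multiple of both $\hat y-\alpha$ and $\hat y-\beta$. This means that the restriction is zero, as claimed.

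By \eqref{eq:top}, for $\deg p\le3$ we have $E^r_\alpha[w_mp]=0$ and $E^r_\beta[w_mp]=E^r_\beta[p]$. So if $g$ has a factor $w_m$, only the term with $\beta$ remains, and the kernel gains the form $s_m=\beta-\hat y$. Symmetrically, a factor $s_m$ leaves only the term with $\alpha$, and the kernel gains $w_m$. This proves the claims.

\smallskip
\emph{Step 3: choice of $\kappa$.}
On $W_0$, we have $\kappa^{-2}\|v\|^2\to\tau^2$ and $\kappa^{-2}\|x\|^2\to\tau^2$ as $\kappa\to\infty$. After rescaling, the quadratic forms
\begin{equation}
\label{eq:forms}
q\mapsto\ell(\|v\|^{2d-2}q^2),\qquad q\mapsto\ell(\|v\|^{2d-4}u_iu_jq^2)\quad(j\ne i^*)
\end{equation}
therefore converge to those of Step~2. By Step~1, $u_{i^*}$ and $u_{j^*}$ lie in the kernel of the second form for every $\kappa$. So, for large $\kappa$, the forms \eqref{eq:forms} are positive semidefinite, with the same kernels as in Step~2. We fix such a $\kappa$, large enough that also
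\begin{equation}
\label{eq:ratio}
\ell(\|v\|^{2d-2}\|w\|^2)<\lambda_0^2\,\ell(\|v\|^{2d-2}\|x\|^2).
\end{equation}

\smallskip
\emph{Step 4: perturbation of the data.}
Use $w$ as coordinates on $W_0$. For nearby data, $c_1,\dots,c_m$ still have no nonzero common complex zero, so they form a regular sequence. The degree-$2d$ part of their ideal thus has constant dimension, and its annihilator varies continuously. We can therefore continue $\ell$ continuously inside this annihilator. The spaces spanned by $u_{i^*}$ and $u_{j^*}$ keep their dimensions, because no two of the $2m$ forms are proportional, and they stay in the respective kernels. Hence the semidefiniteness of \eqref{eq:forms}, the inequality \eqref{eq:ratio}, and $\chi(0)\ne0$ hold on an open neighborhood $\mathcal O$ of the data. We take $\mathcal O$ so small that the standing assumptions hold on it.

For data in $\mathcal O$ and $2\le d'\le d$, the functional $h\mapsto\ell(\|v\|^{2(d-d')}h(\cdot,0)|_{W_0})$ is, after normalization, feasible at order $(d',N)$ for every $N$. Its objective value is $0$. No feasible functional has a negative value, since $\lambda\|v\|^{2d'}\in\Cs_{d',N}$. As $f^{\min}\ge\lambda_0$, this gives (i).

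For (ii), let $\mathcal H_0$ be the normalized multiple of $\ell(\|v\|^{2d-2}vv^T)$, and let $\mathcal H_k=0$ for $k\ge1$. This solution is feasible, and by \eqref{eq:ratio} its trace is less than $1+\lambda_0^2$. Every rank-one solution has trace at least $1+\lambda_0^2$.

\smallskip
\emph{Step 5: a ray and simple roots.}
For the original data, $w^0=(1,\dots,1,r)^T$ satisfies $Mw^0=-w^0$. In the definition of $C$, replace $M$ by $M-\delta w^0(w^0)^T$, with $\delta>0$ small enough that the data stay in $\mathcal O$. This moves one eigenvalue of $M$ from $-1$ to $-1-\delta\|w^0\|^2$ and fixes the others. For small $\delta$, the matrix $A_{[m]}=-BMB^{-1}$ then has a simple positive eigenvalue, with an eigenvector $x$ such that all entries of $F_{[m]}Cx$ are positive. This property is open, and it implies $S\ne\emptyset$.

Finally, the discriminant of $\chi$ is a rational function of the data, and it is not identically zero. To see this, take $A=-\mathrm{diag}(1,\dots,n)$, $B_{ij}=\delta$, $C_{ji}=2^j$ and $D=0$. The eigenvalues of the $A_J$ are $-i+\delta\sum_{j\in J}2^j+O(\delta^2)$, and they are distinct for small $\delta>0$. So all roots of $\chi$ are simple on a dense open set of data, which completes the proof.
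\end{proofof}

For $m\ge7$, the bound $\lfloor m/2\rfloor+1$ in Theorem~\ref{th:sparse} is therefore optimal. As the examples fill an open set, no further genericity assumption can lower it.

\subsection{A stable system with feasible sparse LMIs}

Our last example shows that the sparse hierarchy needs an assumption on the data even as a feasibility test.

\begin{proposition}
\label{pr:stable}
There is a stable system with $n=4$, $m=14$, $A=-I$ and $D=0$ for which \eqref{eq:mom} with $\cC=\Cs$ is feasible for all $d\ge2$ and $N\ge1$.
\end{proposition}

\begin{proofof}{Proposition~\ref{pr:stable}}
For $\gamma\in(0,1)$, consider the system with state $x=(y,\tau)\in\R^3\times\R$ given by
\[
\dot y=-y+\Phi(y)-\Phi(-y)-\sum_{\sigma\in\{\pm1\}^3}\sigma\,\phi(\sigma^Ty-\gamma\tau),\qquad
\dot\tau=-\tau+\sum_{i=1}^3\bigl(\phi(y_i)+\phi(-y_i)\bigr).
\]
The first three terms of $\dot y$ cancel, and $\dot\tau=-\tau+\|y\|_1$. Pair the vectors $\sigma$ that differ only in entry $i$. This shows that $\dot y_i=0$ when $y_i=0$, and that $y_i\dot y_i<0$ when $y_i\ne0$ and $\|y\|_1>\gamma\tau$.

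Fix $\theta\in(\gamma,1)$ and consider the norm $\max\{\|y\|_1,\theta|\tau|\}$. At a nonzero state, each term that attains the maximum has a negative right derivative along the trajectory. The norm thus decreases strictly along nonzero trajectories. By the invariance principle, the system is stable.

Let $\Omega=\{y:\|y\|_1=1\}$ be the boundary of the octahedron, with its surface measure. Its facets are indexed by $\sigma$. For $y\in\Omega$, define $v(y)$ by $x=(y,1)$ and $w=(\Phi(y),\Phi(-y),0)$. This map is affine on each facet, and $(v(y),0)$ is a zero of $\cI$. At $v(y)$, each $u_i$ takes one of the values $0$, $\phi(\pm y_j)$, or $s_\sigma=\gamma-\sigma^Ty$.

We show that, for $\gamma$ close to $1$, we have $\int_\Omega gq^2\ge0$ for all $g\in G$ and all linear forms $q(v)$. Only two types of products can be negative. For $g=s_\sigma s_{\sigma'}$, let $\Omega_g=\Omega$. For $g=s_\sigma\phi(\pm y_j)$, let $\Omega_g$ be the union of the four facets on which $\pm y_j\ge0$. In both cases, $g$ vanishes outside $\Omega_g$.

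At $\gamma=1$, the function $g$ is nonnegative. It is positive in the interior of each facet of $\Omega_g$, apart from at most two facets in the first case and at most one in the second. The remaining facets contain all the vertices of $\Omega_g$. So $\int gq^2=0$ forces $q(v(y))=0$ on $\Omega_g$. As $q$ ranges over a finite-dimensional space, there is $\delta>0$ with $\int gq^2\ge\delta\int_{\Omega_g}q^2$ at $\gamma=1$. For $\gamma$ close to $1$, each $g$ changes by less than $\delta$ on $\Omega_g$, so the integrals stay nonnegative.

After normalization, $L(h)=\int_\Omega\|v(y)\|^{4-2d}h(v(y),0)$ is therefore feasible for all $d$ and $N$.
\end{proofof}

For this system, Theorem~\ref{th:main} shows that the full LMI is infeasible at $(d,N)=(15,1)$.

\section{Conclusion}

For every ReLU feedback system with $A$ Hurwitz and $\|D\|<1$, one LMI of explicit order decides whether a non-decaying ray exists, with no genericity assumption and no rank test. We also proved the rank-one conjecture of \cite{source}. We determined the least half-degree that guarantees exact optimization in two settings: it is $m-1$ for the full hierarchy with finitely many rays ($m\ge4$), and $\lfloor m/2\rfloor+1$ for the sparse hierarchy with simple nonnegative roots ($m\ge7$).

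At these orders the LMIs have size exponential in $m$, so we claim no computational advantage over enumerating the activation patterns. We have not determined the least $N$ at the optimal values of $d$, nor the least $d$ at which the full hierarchy is exact for feasibility alone.

\end{document}
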